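\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\theoremstyle{definition}
\newtheorem*{defi}{Definition}
\newtheorem*{con}{Convention}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathrm{S}_n}

\begin{document}
\title{Layers of Higher Degree in Symmetric Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend the layers and neighbors of Herr and B\"odi from linear to polynomial
symmetric integer programs. Recognizing a layer of degree $d$ means deciding
whether there are $n$ integers whose first $d$ power sums take given values. For
$d=3$ we do this in polynomial time, provided that $n$ exceeds a threshold that
is logarithmic in the input length. For every $d\geq4$ the problem is
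NP-complete. In fact, the feasible points of any bounded integer program can be
represented as the $\Sn$-orbits of integer points on a single layer of degree
four, and the neighbors on that layer yield optimal solutions.
\end{abstract}
\maketitle

\section{Introduction}

This paper takes up a method of Herr and B\"odi~\cite{hb} for integer programs
that are invariant under the symmetric group $\Sn$. They cut space into the
hyperplanes on which $x_1+\dots+x_n$ is constant, and call such a hyperplane a
layer if it contains an integer point. On each layer it suffices to test one
neighbor, that is, one integer point of least norm. The method is fast because
layers and neighbors can be written down at once. It was developed further
in~\cite{bhj} and extended to convex sets and other groups in~\cite{hrs}.

If the program is given by symmetric polynomials of degree at most $d$, the
hyperplanes have to be replaced by the common level sets of the first $d$ power
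sums. We ask whether one can still tell which of these contain an integer point.

Several related questions are well understood. By the degree principle of
Timofte~\cite{timofte}, see also Riener~\cite{riener}, a non-empty level set
contains a real point with at most $d$ distinct entries. So for fixed $d$, real
solvability can be decided in time polynomial in $n$ and the input length.
Integer solvability is the subject of the Hilbert--Kamke problem. The classical
results~\cite{kamke,arkhipov} give solutions when certain congruences hold and
the prescribed values are large and lie well inside the range of real
solvability. They do not decide the instances near the boundary of that range.
Infusino et al.~\cite{ikls,io} characterize the moments of measures on the
integers, but there the weights are arbitrary real numbers. Gandikota, Ghazi and
Grigorescu~\cite{ggg} prove that it is NP-hard to choose numbers with prescribed
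power sums from a given list. In their problem the list carries the instance,
and hardness begins in degree one. In ours every integer is allowed, and the
whole input consists of $d+1$ numbers. To our knowledge, its complexity has not
been determined before.

We show that the dividing line runs between the degrees three and four. Layers
of degree three can be recognized in polynomial time, also near the boundary,
unless $n$ is very small (Theorem~\ref{algorithm}). Our threshold for $n$ cannot
be lowered by a constant factor unless sums of two squares can be recognized in
polynomial time (Theorem~\ref{sharp}). From degree four on, a single layer can
simulate any bounded integer program, symmetric or not
(Theorem~\ref{universal}). In particular, it is NP-complete to decide whether
some sample of $n$ integers has four given moments (Corollary~\ref{npc}).

\section{Preliminaries}

We consider programs of the form
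\begin{equation}\label{IP}
\begin{split}
&\max\enspace F_0(x)\\
&\mathrm{s.t.}\quad F_1(x)\leq0,\ \dots,\ F_k(x)\leq 0,\quad x\in\Z^n,
\end{split}
\end{equation}
where the $F_i$ are symmetric polynomials of degree at most $d$. Each $F_i$ is a
polynomial in the power sums $p_j(x)=x_1^j+\dots+x_n^j$ with $j\leq d$. Hence,
for every \emph{parameter vector} $b=(n,b_1,\dots,b_d)\in\Z^{d+1}$, the utility
function and all constraints are constant on
\[H_b:=\{x\in\R^n\mid p_j(x)=b_j\text{ for }j=1,\dots,d\}.\]

\begin{defi}
The set $H_b$ is a \emph{layer of degree $d$} if it contains an integer point.
A \emph{neighbor} is an integer point of the layer that minimizes $p_{d+1}$
among the integer points of the layer.
\end{defi}

For $d=1$ these are the layers and neighbors of~\cite{hb} for the utility vector
$(1,\dots,1)^t$. Before we can search through the layers of~(\ref{IP}), we need
an answer to the following question.
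\begin{quote}
For which degrees can we decide efficiently, given $b$, whether $H_b$ is a
layer?
\end{quote}

\begin{con}
The degree $d$ is fixed, and $n\geq1$. Numbers are written in binary unless
stated otherwise. We put $\gamma(a):=(1,a,\dots,a^d)$, so $H_b$ is a layer if
and only if $b$ is a sum of vectors $\gamma(a)$ with $a\in\Z$.
\end{con}

\section{Layers of Degree Three}

In this section $d=3$, and all constants implied by $O(\cdot)$ are absolute. We
call $b$ \emph{admissible} if $b_2\equiv b_1\pmod 2$ and $b_3\equiv b_1\pmod 6$.
These congruences define a subgroup of $\Z^4$ of index $12$ that contains every
$\gamma(a)$. It is generated by $\gamma(-1),\dots,\gamma(2)$, whose determinant
is $12$. Translating all entries of $x$ by an integer, or negating them all,
acts linearly on $b$ and permutes the vectors $\gamma(a)$. So both operations
preserve admissibility and the property of being a layer.

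Admissibility and real solvability do not suffice, however large $n$ is. Take
$b=(n,0,8,12)$ with $n\geq4$. The set given by $p_1=0$ and $p_2=8$ is connected,
and $|p_3|>13$ at its points $\pm\sqrt{2/3}\,(3,-1,-1,-1,0,\dots,0)^t$. Thus
$H_b$ is not empty. An integer point, however, would need two entries $2$ to
reach $p_3-p_1=12$. All other entries would then vanish, which contradicts
$p_1=0$.

We measure a parameter vector by comparing its central moments with those of a
neighbor of degree one. Let $\mu=b_1/n$ and $f=\mu-\lfloor\mu\rfloor$, and put
\begin{align*}
V&=b_2-n\mu^2, & \varphi(\mu)&=f(1-f),\\
W&=b_3-3\mu b_2+2n\mu^3, & \psi(\mu)&=f(1-f)(1-2f).
\end{align*}

\begin{defi}
The \emph{excess} of $b$ is $E=V-n\varphi(\mu)$, and the \emph{skew} of $b$ is
$T=W-n\psi(\mu)$.
\end{defi}

Both numbers are invariant under integer translations. Negation fixes $E$ and
changes the sign of $T$. We always have $E\leq b_2$, and
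\begin{equation}\label{normal}
E=b_2-b_1,\qquad T=b_3-b_1-3\mu E\qquad\text{if }0\leq\mu<1.
\end{equation}

\begin{lem}\label{bounds}
If $x$ is an integer point of $H_b$, then $E\geq0$ and
\[|x_i-\mu|\leq\sqrt E+1,\qquad T\leq(\max_i x_i-\mu+1)E,\qquad
|T|\leq(\sqrt E+2)E.\]
\end{lem}
\begin{proof}
We may assume $0\leq\mu<1$. The numbers $w_i=x_i(x_i-1)$ are non-negative,
and~(\ref{normal}) gives
\[E=\sum_i w_i,\qquad T=\sum_i w_i\bigl((x_i-\mu)+(1-2\mu)\bigr).\]
Both factors of $w_i$ have absolute value at least $|x_i-\mu|-1$, and
$|1-2\mu|\leq1$. The claims follow.
\end{proof}

\subsection*{\textbf{Balanced Parameters}}
We first treat the parameters that are far from the boundary. This is a special
case of the Hilbert--Kamke problem, with signs allowed. We give a direct proof
by the classical device of pairing $c+v$ with $c-v$, compare~\cite{linnik}.

Let $c$ and $s\geq0$ be integers, and write $s=v_1^2+\dots+v_4^2$ by Lagrange's
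theorem. The eight integers $c\pm v_i$ form an \emph{octet} with center $c$ and
size $s$. Its first three power sums are
\[8c,\qquad 8c^2+2s,\qquad 8c^3+6cs.\]
One octet already gives the well-known answer in degree two,
compare~\cite{pall}.

\begin{rem}
For $n\geq16$, the vector $(n,b_1,b_2)$ defines a layer if and only if
$b_2\equiv b_1\pmod2$ and $E\geq0$. Indeed, we may assume $0\leq\mu\leq1/2$ and
take $b_1$ ones, an octet with center $0$ and size $E/2$, and zeros.
\end{rem}

\begin{defi}
An admissible vector $b$ is \emph{balanced} if $n\geq80$, $E\geq10^6$ and
$|T|\leq E^{3/2}/5$.
\end{defi}

\begin{lem}\label{balanced}
If $b$ is balanced, then $H_b$ is a layer.
\end{lem}
\begin{proof}
We may assume $0\leq\mu\leq1/2$, so $0\leq b_1\leq n-40$. We use $b_1$ ones,
$n-40-b_1$ zeros, and five octets with centers $c\in\{0,\pm1,\pm A\}$, where
$A=\lfloor\sqrt E/8\rfloor$. By~(\ref{normal}), their sizes $s_c$ have to
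satisfy
\[\sum_c s_c=S:=\frac E2-8A^2-8,\qquad\sum_c c\,s_c=D:=\frac{b_3-b_1}{6}.\]
Both $S$ and $D$ are integers. We have $S\geq 3E/8-8$, $A\geq\sqrt E/8.1$ and
$|D|\leq(|T|+3E/2)/6\leq0.035\,E^{3/2}$. Write $|D|=qA+r$ with $0\leq r<A$. Then
$q+r\leq0.3\,E\leq S$. If $D\geq0$, we put $s_A=q$, $s_1=r$, $s_0=S-q-r$ and
$s_{-1}=s_{-A}=0$. If $D<0$, we reverse the signs of the centers.
\end{proof}

\subsection*{\textbf{Locating the Largest Entry}}
A large skew has to be caused by a large entry. As in the greedy method for
Waring's problem, we try to remove that entry. Since we want a decision
procedure, we have to do so without losing any solution. Put
\[\nu=\frac n{n-1},\qquad e(u)=E-\nu u^2,\qquad
h(u)=T+\frac{3Eu}{n-1}-\frac{n(n+1)}{(n-1)^2}\,u^3.\]

\begin{lem}\label{delete}
Let $n\geq2$ and $E\geq1$, and let $a=\mu+u$ be an integer with
$|u|\leq3\sqrt E$. Then the excess and the skew of $b-\gamma(a)$ are
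\[E'=e(u)+O(\sqrt E),\qquad T'=h(u)+O(E).\]
\end{lem}
\begin{proof}
The quantities that belong to $b-\gamma(a)$ are $\mu'=\mu-u/(n-1)$ and
\[V'=V-\nu u^2,\qquad W'=W-u^3+\frac{u^3}{(n-1)^2}+\frac{3uV'}{n-1}.\]
The functions $\varphi$ and $\psi$ are $1$-Lipschitz and bounded by $1$.
Therefore $|n\varphi(\mu)-(n-1)\varphi(\mu')|\leq|u|+1$, and the same holds for
$\psi$. This gives the formula for $E'$. Since $V'=E'+O(n)$, the last term of
$W'$ equals $3ue(u)/(n-1)+O(E)$, and the formula for $T'$ follows.
\end{proof}

A natural candidate is the entry whose removal brings the skew close to zero.
The next lemma says that either this candidate succeeds, or every solution has
an entry very close to it.

\begin{lem}\label{locate}
There is an absolute constant $C\geq1$ with the following property. Let $b$ be
admissible with $n\geq2000$, $E\geq10^6$ and $E^{3/2}/5<T\leq(\sqrt E+2)E$. Then
$h$ has a unique positive zero $u^*$. Let $a^*$ be an integer with
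$|a^*-\mu-u^*|\leq1$, and suppose that $b-\gamma(a^*)$ is not balanced. If $a$
is the largest entry of an integer point of $H_b$, then $|a-a^*|\leq C$, and
$b-\gamma(a)$ has excess at most $CE^{2/3}$.
\end{lem}
\begin{proof}
The function $h$ is concave for $u\geq0$, positive at $0$ and at $\sqrt E/2$,
and negative at $2\sqrt E$. So $u^*$ is unique, and
$\sqrt E/2<u^*<2\sqrt E$. Furthermore,
\begin{equation}\label{slope}
-h'(s)\geq3s^2-\frac{3E}{n-1}\geq2.9\,s^2\qquad\text{for }s\geq\sqrt E/6.
\end{equation}
By Lemma~\ref{delete}, the admissible vector $b-\gamma(a^*)$ has excess
$e(u^*)+O(\sqrt E)$ and skew $O(E)$. As it is not balanced, we obtain
\begin{equation}\label{small}
e(u^*)\leq O(E^{2/3}).
\end{equation}

Let $u=a-\mu$, and let $E'$ and $T'$ belong to $b-\gamma(a)$. By
Lemma~\ref{bounds}, we have $\sqrt E/6\leq u\leq\sqrt E+1$. The remaining $n-1$
entries exceed their own mean by at most $\nu u$. Applying Lemma~\ref{bounds} to
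them, we get $T'\leq(\nu u+1)E'\leq1.1\,uE'$. By Lemma~\ref{delete}, this means
\[h(u)\leq1.1\,u\,e(u)+O(E).\]
If $u<u^*$, then~(\ref{slope}) yields
\[h(u)=\int_u^{u^*}-h'(s)\,ds\geq1.45\,u\bigl((u^*)^2-u^2\bigr)
\geq1.4\,u\bigl(e(u)-e(u^*)\bigr),\]
so that $0.3\,e(u)\leq1.4\,e(u^*)+O(\sqrt E)$. If $u\geq u^*$, then
$e(u)\leq e(u^*)$. In both cases~(\ref{small}) shows that
$0\leq E'\leq O(E^{2/3})$.

Now Lemma~\ref{bounds} gives $T'=O(E)$, and hence $h(u)=O(E)$.
By~(\ref{slope}), we have $-h'\geq E/13$ between $u$ and $u^*$. Thus
$|u-u^*|=O(1)$.
\end{proof}

\subsection*{\textbf{A Polynomial Algorithm}}
Lemma~\ref{locate} leads to a search tree of bounded branching. The tree is
shallow, since the excess loses about a third of its digits in every step.

\begin{theo}\label{algorithm}
There are a constant $C_0$ and a deterministic polynomial-time algorithm that
decides whether $H_b$ is a layer for every $b=(n,b_1,b_2,b_3)$ with
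\begin{equation}\label{threshold}
n\geq\log_{3/2}\log(|b_2|+3)+C_0.
\end{equation}
\end{theo}
\begin{proof}
We reject $b$ if it is not admissible. Otherwise we put
$E_1=\max\{10^6,2C^3\}$ and proceed as follows.
\begin{enumerate}[1)]
\item If $E\leq E_1$, translate so that $0\leq\mu<1$. An integer point has
$\sum x_i(x_i-1)=E$, so there are only constantly many possibilities for the
multiset of its entries outside $\{0,1\}$. Accept if, for one of them, the rest
of $b$ has the form $(n',r,r,r)$ with $0\leq r\leq n'$. Otherwise reject.
\item Reject if $|T|>(\sqrt E+2)E$. Accept if $b$ is balanced.
\item Negate if necessary, so that $T>0$, and find $a^*$ by bisection. Accept if
$b-\gamma(a^*)$ is balanced.
\item Apply the procedure to each vector $b-\gamma(a)$ with $|a-a^*|\leq C$
whose excess is at most $CE^{2/3}$. Accept if and only if one of them is
accepted.
\end{enumerate}
A recursive call is made only if $E/C^3>2$, and it replaces this quotient by at
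most $(E/C^3)^{2/3}$. Hence the depth of the recursion is at most
$\log_{3/2}\log(|b_2|+3)+O(1)$. If $C_0$ is large enough, the number of
variables never drops below $2000$. So the answer is correct by
Lemmas~\ref{bounds}, \ref{balanced} and~\ref{locate}.

Each call makes at most $2C+1$ further calls, so their total number is
polynomial in $\log(|b_2|+3)$. Each call performs polynomially many operations
on rational numbers of polynomial length.
\end{proof}

The proof is constructive apart from the use of Lagrange's theorem. With the
algorithm of Rabin and Shallit~\cite{rs} for four squares, we obtain an integer
point, as a list of values with multiplicities, in expected polynomial time.

Theorem~\ref{algorithm} assumes~(\ref{threshold}) and allows negative entries.
Both restrictions have the same arithmetical cause. No polynomial-time algorithm
is known for deciding whether an integer is a sum of two squares.

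\begin{theo}\label{sharp}
Deciding whether an integer is a sum of two squares reduces in polynomial time
to each of the following problems in degree three:
\begin{enumerate}[1)]
\item deciding whether $H_b$ is a layer when
$n\geq(1-\varepsilon)\log_{3/2}\log(|b_2|+3)$, for any fixed
$\varepsilon\in(0,1)$;
\item deciding whether $H_b$ contains a non-negative integer point
when~(\ref{threshold}) holds.
\end{enumerate}
\end{theo}
\begin{proof}
Four numbers with sum zero satisfy $p_3=-3(x_1+x_2)(x_1+x_3)(x_2+x_3)$. Hence,
for $S\geq1$, the vector $(4,0,2S,0)$ defines a layer if and only if $S$ is a
sum of two squares.

1) Let $\beta=\sqrt{b_2}\geq1$, $|b_3|\leq\beta^3$ and
$a=\lceil4\beta^{3/2}\rceil$. We claim that the largest entry $t$ of an integer
point of $H_{b+\gamma(a)}$ equals $a$. From $p_3\leq tp_2$ we get
\[t\geq\frac{a^3-\beta^3}{a^2+\beta^2}\geq a-\frac{2\beta^2}a>0.\]
So the squares of the other entries sum to at most $5\beta^2$. This implies
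$|t^3-a^3|\leq(5^{3/2}+1)\beta^3<a^2$, which proves the claim. Thus
$b+\gamma(a)$ defines a layer if and only if $b$ does. The new vector satisfies
the same assumptions, and $b_2$ has grown to at most $26\,b_2^{3/2}$.

We start from $(4,0,2S,0)$ and apply this step
$k=\lceil\varepsilon^{-1}\log_{3/2}\log(S+3)\rceil$ times. The result has
polynomial length, $n=k+4$, and
$\log_{3/2}\log(b_2+3)\leq(1+\varepsilon)k+O(1)$. It satisfies the condition
in~1) for all but finitely many $S$.

2) Let $a=8S+1$ and $b=(n,4a,4a^2+2S,4a^3+6aS)$, with any $n\geq4$
satisfying~(\ref{threshold}). On $H_b$ we have $\sum x_i(x_i-a)^2=2aS<a^2/4$. So
the non-zero entries $a+z_i$ of a non-negative integer point exceed $a/2$, and
$|\sum z_i|\leq\sum z_i^2<4S<a$. Since $b_1=4a$, there are exactly four of them.
The equations of $H_b$ now say precisely that $z$ has the parameters
$(4,0,2S,0)$.
\end{proof}

\section{Layers of Degree at Least Four}

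From now on $d\geq4$. The new tool is the polynomial $(z-r)^2(z-r')^2$. As in
the classical moment problem, if its sum over all entries is small, then every
entry is close to $r$ or to $r'$. We will split all clusters of entries in this
way simultaneously. After $g$ rounds there are $2^g$ clusters, while the length
of the numbers has grown only by a factor polynomial in $2^g$.

\subsection*{\textbf{Reading Digits}}
One equation between long integers can hold several equations between short
ones. We use this standard fact in the following form.

\begin{lem}\label{digits}
Let $N\geq1$ and $P\geq2^{d+2}N$ be integers, and let $Q=P^{4d+1}$ and
$r\leq d$. Let $\rho_i,v_i,z_i$ be integers with $\sum|\rho_i|\leq2N$ and
$|v_i|,|z_i|\leq P^4$. If $\sum\rho_i(v_iQ+z_i)^j=0$ for $0\leq j\leq r$, then
$\sum\rho_iv_i^kz_i^l=0$ whenever $k+l\leq r$.
\end{lem}
\begin{proof}
The polynomial $\sum\rho_i(v_iZ+z_i)^j\in\Z[Z]$ vanishes at $Q$, and its
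coefficients have absolute value at most $2^d\cdot2N\cdot P^{4d}<Q$. A lowest
non-zero coefficient would be divisible by $Q$. So the polynomial is zero.
\end{proof}

Given positive integers $N$, $Y$ and $M=2^g$ with $g\geq1$, we put
\[B=2NY^d+1,\qquad U=B^M,\qquad Q_{-1}=2^{d+2}U,\qquad Q_t=Q_{t-1}^{4d+1}.\]

\begin{defi}
The \emph{code} for the bound $Y$ is the map $\xi$ on $[M]:=\{0,\dots,M-1\}$
given by
\[\xi(\alpha)=\sum_{t=0}^{g-1}v_t(\alpha)Q_t,\qquad\text{where}\quad
v_t(\alpha)=B^{2^t\lfloor\alpha/2^t\rfloor}.\]
\end{defi}

The digit $v_t(\alpha)\leq U$ depends only on the bits $t,\dots,g-1$ of
$\alpha$. We have $v_g=1$ and $v_0(\alpha)=B^\alpha$. According to the value of
bit $t$,
\begin{equation}\label{choice}
v_t(\alpha)=v_{t+1}(\alpha)\qquad\text{or}\qquad
v_t(\alpha)=B^{2^t}v_{t+1}(\alpha).
\end{equation}

In the next two lemmas, we are given finitely many indices $\alpha_i\in[M]$ and
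integers $z_i$ with $|z_i|\leq Y$. We write
$z_{i,t}=z_i+\sum_{0\leq s<t}v_s(\alpha_i)Q_s$, so that $z_{i,0}=z_i$ and
$z_{i,g}=\xi(\alpha_i)+z_i$. Induction on $t$ shows that
\begin{equation}\label{tail}
|z_{i,t}|\leq Q_{t-1}^2.
\end{equation}

\begin{lem}\label{separate}
Let $\rho_i$ be integers with $\sum|\rho_i|\leq2N$, and let $r\leq d$. Suppose
that $\sum\rho_i(\xi(\alpha_i)+z_i)^j=0$ for $0\leq j\leq r$. Then
\[\sum_i\rho_iz_i^j=0\quad(0\leq j\leq r),\qquad
\sum_{i:\,\alpha_i=\alpha}\rho_iz_i^j=0\quad(0\leq j<r,\ \alpha\in[M]).\]
\end{lem}
\begin{proof}
For $t=g-1,\dots,0$, we apply Lemma~\ref{digits} with $P=Q_{t-1}$ to the numbers
$z_{i,t+1}=v_t(\alpha_i)Q_t+z_{i,t}$. In each step, the case $k=0$ of the
conclusion is the hypothesis of the next step. In the last step it is the first
claim, and the case $k=1$ reads
\[\sum_\alpha B^\alpha\sum_{i:\,\alpha_i=\alpha}\rho_iz_i^j=0\qquad(j<r).\]
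The inner sums are integers of absolute value less than $B$, so they vanish.
\end{proof}

\subsection*{\textbf{Forcing the Entries}}
Lemma~\ref{separate} applies only to numbers that are known to be close to code
values. We now show that the power sums force this shape on arbitrary integers.

\begin{lem}\label{force}
Let $\lambda_i$ be integers with $\sum|\lambda_i|\leq N$, and let $x\in\Z^n$
satisfy
\[\sum_m\gamma(x_m)=\sum_i\lambda_i\gamma(\xi(\alpha_i)+z_i).\]
Then we can write $x_m=\xi(\beta_m)+y_m$ with $\beta_m\in[M]$ and $y_m\in\Z$,
such that
\[\sum_m\gamma(y_m)=\sum_i\lambda_i\gamma(z_i).\]
\end{lem}
\begin{proof}
Note that $n=\sum\lambda_i\leq N$. We choose the bits of each $\beta_m$,
beginning with the most significant one. Once the bits $t,\dots,g-1$ are chosen,
we put $y_{m,t}=x_m-\sum_{t\leq s<g}v_s(\beta_m)Q_s$. We maintain the equations
\begin{equation}\label{invariant}
\sum_mv_t(\beta_m)^k\,y_{m,t}^l=\sum_i\lambda_i\,v_t(\alpha_i)^k\,z_{i,t}^l
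\qquad(k+l\leq d).
\end{equation}
For $t=g$ they hold by assumption, and for $t=0$ they contain the claim.

Suppose that they hold for $t+1$. The polynomial
\[q(v,z)=(z-vQ_t)^2\,(z-B^{2^t}vQ_t)^2\]
has degree four. Therefore
\[\sum_mq\bigl(v_{t+1}(\beta_m),y_{m,t+1}\bigr)
=\sum_i\lambda_i\,q\bigl(v_{t+1}(\alpha_i),z_{i,t+1}\bigr).\]
By~(\ref{choice}), in each term on the right one of the two linear factors of
$q$ equals $z_{i,t}$. By~(\ref{tail}), the other has absolute value at most
$2UQ_t$. So the right side is at most $4NU^2Q_t^2Q_{t-1}^4$. The terms on the
left are non-negative, and hence each of them satisfies the same bound.

The two zeros of $q(v_{t+1}(\beta_m),\,\cdot\,)$ are at least $Q_t$ apart. We
choose bit $t$ of $\beta_m$ so that $v_t(\beta_m)Q_t$ is a zero nearest to
$y_{m,t+1}$. The other zero has distance at least $Q_t/2$ from $y_{m,t+1}$, and
thus
\[|y_{m,t}|\leq4\sqrt N\,U\,Q_{t-1}^2\leq Q_{t-1}^4.\]
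The case $k=0$ of~(\ref{invariant}) for $t+1$ says that
\[\sum_m\bigl(v_t(\beta_m)Q_t+y_{m,t}\bigr)^j
-\sum_i\lambda_i\bigl(v_t(\alpha_i)Q_t+z_{i,t}\bigr)^j=0\qquad(0\leq j\leq d).\]
Lemma~\ref{digits} with $P=Q_{t-1}$ now yields~(\ref{invariant}) for $t$.
\end{proof}

\subsection*{\textbf{Encoding Tables}}
To obtain a hard instance, we must prescribe the possible values of the entries
without fixing how often each value occurs. By Lemma~\ref{separate}, reading one
code uses up one degree. We therefore add up $d+1$ codes, one more than the
equations can read at the same time.

Keep $N$ and $M$, and let $Y_0=1$. For $s=0,\dots,d$, let $\xi_s$ be the code
for the bound $Y_s$, and put $Y_{s+1}=Y_s+\max\xi_s$. We assign to each
\emph{cell} $\alpha=(\alpha_0,\dots,\alpha_d)\in[M]^{d+1}$ the positive integer
\[X(\alpha)=\xi_0(\alpha_0)+\dots+\xi_d(\alpha_d).\]
The first $s$ summands add up to at most $Y_s$. For fixed $d$ we have
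$\log Y_{s+1}=O\bigl((8d+2)^g\log(2NY_s)\bigr)$. Hence all values $X(\alpha)$
can be computed in time polynomial in $M$ and $\log N$.

\begin{defi}
A \emph{table} is an integer-valued function on a product of finite index sets.
An \emph{$r$-margin} of a table is the sum of the entries for which $r$ chosen
indices have given values. A \emph{line sum} is a margin in which all indices
but one are fixed.
\end{defi}

\begin{theo}\label{tables}
The map $X$ is injective. Let $\lambda$ be a table on $[M]^{d+1}$ with
$\sum|\lambda(\alpha)|\leq N$ and positive total sum, and let
$b=\sum\lambda(\alpha)\gamma(X(\alpha))$. Then the integer points of $H_b$ are
exactly the vectors that consist of $\tau(\alpha)$ copies of $X(\alpha)$ for
each cell $\alpha$, where $\tau$ is a non-negative table with the same line sums
as $\lambda$.
\end{theo}
\begin{proof}
We first prove a claim for $0\leq s\leq d+1$ and $0\leq r\leq d$. Let $\rho$ be
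a table on $[M]^s$ with $\sum|\rho(\alpha)|\leq2N$ and
\[\sum_\alpha\rho(\alpha)
\bigl(\xi_0(\alpha_0)+\dots+\xi_{s-1}(\alpha_{s-1})\bigr)^j=0
\qquad(0\leq j\leq r).\]
We claim that all margins of $\rho$ with at most $r$ fixed indices vanish. For
$s=0$ or $r=0$ this is the equation with $j=0$. Otherwise we apply
Lemma~\ref{separate} to $\xi_{s-1}$. It shows that the sum of $\rho$ over the
last index satisfies the hypothesis for $(s-1,r)$, and that each slice with
fixed last index satisfies it for $(s-1,r-1)$. By induction, the first fact
settles the margins in which the last index is free, and the second settles the
others.

If two cells have the same value of $X$, we apply the claim with $r=1$ to the
difference of their indicator tables. It follows that the cells agree in every
index.

Let $x$ be an integer point of $H_b$. We apply Lemma~\ref{force} to
$\xi_d,\dots,\xi_0$ in turn, each time to the remainders $y_m$ left by the
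previous step. In the last step all $z_i$ are zero. So the final remainders
satisfy $\sum y_m^2=0$, and every entry of $x$ is a value of $X$. Let
$\tau(\alpha)$ be the multiplicity of $X(\alpha)$ in $x$. The claim for
$\rho=\tau-\lambda$ and $r=d$ shows that $\tau$ and $\lambda$ have the same line
sums.

Conversely, for $j\leq d$, each term in the expansion of $X(\alpha)^j$ is
independent of at least one of the $d+1$ indices. So
$\sum\tau(\alpha)X(\alpha)^j$ depends only on the line sums of $\tau$.
\end{proof}

\subsection*{\textbf{Every Bounded Integer Program Is a Layer}}
We use the universality theorem of De Loera and Onn~\cite[Theorem~1.1]{dlo}.
Given a rational polytope $\{z\geq0\mid Az=a\}$, it provides in polynomial time
a system of line sums for three-way arrays, and a distinct cell for each
variable. Reading off these cells maps the non-negative arrays with those line
sums bijectively onto the polytope, and the integral ones bijectively onto its
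integer points.

\begin{theo}\label{universal}
Fix $d\geq4$. Given an integer program
\[\max\{c^tz\mid Az\leq a,\ z\in\Z^k_{\geq0}\}\]
with integral data and bounded relaxation, we can compute in polynomial time a
vector $b\in\Z^{d+1}$ and integers $X_1,\dots,X_k$ with the following
properties. For an integer point $x$ of $H_b$, let $z_j(x)$ be the number of
entries of $x$ that equal $X_j$.
\begin{enumerate}[1)]
\item The map $x\mapsto z(x)$ induces a bijection from the $\Sn$-orbits of
integer points of $H_b$ to the feasible points of the program.
\item If $x$ is a neighbor, then $z(x)$ is an optimal solution.
\item All integer points of $H_b$ have positive entries.
\end{enumerate}
\end{theo}
\begin{proof}
We add slack variables and a variable $z_0=K-c^tz$, where the integer $K$ bounds
the utility function on the relaxation. The task is now to minimize $z_0$. The
theorem of De Loera and Onn turns the constraints into line sums of a three-way
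table. By solving a system of linear Diophantine equations, see
e.g.~\cite{schrijver}, we find in polynomial time a table $w^0$ with these line
sums, possibly with negative entries. If there is none, the program is
infeasible, and we output any $b$ with $b_2<0$.

We embed the three index sets into $[M]$, for a power of two $M$ of at most four
times their maximal size. We do this so that the cell of $z_0$ becomes
$(M-1,M-1,M-1)$ and all other indices in use are less than $M/2$. We extend
$w^0$ by zeros. Each new cell lies on a line with sum zero, so this does not
change the non-negative solutions.

Next we add $d-2$ indices by an iterated Lawrence lifting. Let $L$ be the
maximum of $1$ and the line sums. For a table $w$ on $[M]^3$, we define a table
$\widehat w$ on $[M]^{d+1}$. It vanishes unless
$\alpha_3,\dots,\alpha_d\in\{0,1\}$, and in that case
\[\widehat w(\alpha)=\begin{cases}
w(\alpha_0,\alpha_1,\alpha_2)&\text{if an even number of }
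\alpha_3,\dots,\alpha_d\text{ are }0,\\
L-w(\alpha_0,\alpha_1,\alpha_2)&\text{otherwise.}\end{cases}\]
Let $\lambda=\widehat{w^0}$, and let $\tau\geq0$ have the same line sums as
$\lambda$. The lines along the first index show that $\tau$ vanishes unless
$\alpha_3,\dots,\alpha_d\in\{0,1\}$. The lines along the new indices then show
that $\tau=\widehat w$ for some $w\geq0$, and $w$ has the line sums of $w^0$.
Conversely, every such $w$ has entries at most $L$, so $\widehat w$ is
non-negative and has the line sums of $\lambda$.

We apply Theorem~\ref{tables} with $N=\sum|\lambda(\alpha)|$. For $X_j$ we take
the value of $X$ at the cell of $z_j$, extended by the indices $1,\dots,1$. This
proves 1) and~3). The number of variables is
\begin{equation}\label{size}
n=2^{d-3}LM^3.
\end{equation}

In the expansion of $X(\alpha)^{d+1}$, the only term that involves all indices
is $(d+1)!\prod_s\xi_s(\alpha_s)$. The other terms contribute a constant that is
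determined by the line sums. Hence, up to an additive constant, the value of
$p_{d+1}$ at the point given by $\widehat w$ is
\[(d+1)!\prod_{s=3}^d\bigl(\xi_s(1)-\xi_s(0)\bigr)
\sum_{\alpha\in[M]^3}w(\alpha)\,\xi_0(\alpha_0)\xi_1(\alpha_1)\xi_2(\alpha_2).\]
The factor in front of the sum is positive. By~(\ref{tail}), every code
satisfies $\xi(\beta)\leq2Q_{g-1}$ for $\beta<M/2$, whereas
$\xi(M-1)\geq BQ_{g-1}>2NQ_{g-1}$. So the cell of $z_0$ weighs more than $N$
times as much as any other cell in use. The entries of $w$ sum to at most
$n\leq N$. Thus all other cells together contribute less than one unit in the
cell of $z_0$ does, and a minimizer of $p_{d+1}$ minimizes $z_0$.
\end{proof}

In particular, finding a neighbor is NP-hard, and counting the orbits on a layer
is \#P-hard. We can now complete the answer to our question.

\begin{cor}\label{npc}
For every fixed $d\geq4$, deciding whether $H_b$ is a layer is NP-complete. This
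remains true if $n$ is written in unary, and if only non-negative entries are
allowed.
\end{cor}
\begin{proof}
The entries of an integer point have absolute value at most $\sqrt{b_2}$. By
Eisenbrand and Shmonin~\cite{es}, a non-negative integral combination of vectors
in $\Z^D$ with maximum norm at most $\Delta$ can be written with at most
$2D\log_2(4D\Delta)$ of these vectors. Applied to the vectors $\gamma(a)$, this
gives a certificate of polynomial length.

Deciding whether a partial Latin square can be completed is
NP-complete~\cite{colbourn}. A completion is a non-negative table, indexed by
rows, columns and symbols, with sum $0$ on the lines through a prescribed triple
and sum $1$ on all other lines. We apply the construction in the proof of
Theorem~\ref{universal} directly to these line sums, with any cell in the role
of $z_0$. Then $L=1$, so $n$ is polynomially bounded by~(\ref{size}).
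\end{proof}

In these instances $\log b_2$ is polynomial in $n$. So all but finitely many of
them satisfy~(\ref{threshold}), and the contrast with Theorem~\ref{algorithm} is
due to the degree alone.

There is also a consequence for the original layers of degree one. If an
$\Sn$-invariant convex subset of such a layer contains an integer point, then it
contains the neighbors, see~\cite{hb} and~\cite[Theorem~4 and Remark~7]{hrs}.
So a single test finds a feasible integer point nearest to the center of the
layer, or shows that there is none.

\begin{cor}
Consider $\Sn$-invariant convex subsets of a layer of degree one that are given
by a box and five symmetric polynomial inequalities of degree at most four.
Finding an integer point of such a set that is farthest from the center is
NP-hard.
\end{cor}
\begin{proof}
Given $b\in\Z^5$ with $b_2\geq1$, let $R=\lceil\sqrt{b_2}\,\rceil$. Consider the
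set of all $x\in[-R,R]^n$ with
\[p_1(x)=b_1,\qquad p_2(x)\leq b_2,\qquad
|p_j(x)-b_j|\leq6R^2\bigl(b_2-p_2(x)\bigr)\quad(j=3,4).\]
It is convex, because the functions $6R^2t^2\pm t^j$ are convex on $[-R,R]$. The
squared distance from the center is $p_2(x)-b_1^2/n$. An integer point of the
set attains $p_2(x)=b_2$ if and only if $H_b$ is a layer.
\end{proof}

\section{Conclusion}

The search through layers depends on knowing which level sets are layers. Up to
degree three, and with enough variables, this can be decided in polynomial time.
The reason is that an unbalanced parameter vector either becomes balanced when
one entry is removed, or determines an extreme entry up to a constant. From
degree four on, the power sums can hold many clusters of entries in place at
once. The multiplicities of the entries then serve as the variables of an
arbitrary bounded integer program, so full symmetry no longer makes even a
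single layer tractable.

Our hard instances need long numbers. This is unavoidable unless
$\mathrm{P}=\mathrm{NP}$, since for fixed $d$ dynamic programming recognizes
layers in time polynomial in $n$ and the value of $b_2$. We have not determined
the complexity of finding neighbors in degrees two and three. For layers of
degree three with very few variables or with sign constraints,
Theorem~\ref{sharp} exhibits an arithmetical obstacle, but the exact complexity
remains open.

\end{document}
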